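# Entropy, samples and queries in monotonicity testing under unknown product distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotonicity of a real function on $[n]^d$ can be tested with $O(H/\varepsilon)$ queries under a known product distribution of entropy $H$. We show that this bound fails when the distribution can only be sampled, and we find what replaces it. With $s$ samples, the optimal number of queries over product distributions of entropy at most $H$ is
$$\Theta\Big(\frac{\log n}{\varepsilon}\,\min\Big\{d,\frac{H}{\log s}\Big\}\Big),$$
provided that $\varepsilon\le 1/4$ and $400/\varepsilon\le s\le\min\{n^{1/8},2^{H/(8\varepsilon)}\}$. For fixed $\varepsilon$ and growing $H$, the best bound on samples plus queries that does not depend on $n$ is $2^{(1/2+o(1))H/\varepsilon}$. The lower bounds hold for adaptive testers with two-sided error. The matching testers are non-adaptive and have one-sided error.

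*Keywords:* Property testing; Monotonicity; Entropy; Lower bounds

## 1. Introduction

A property tester inspects a few values of a function $f$ and decides whether $f$ has a property or must be changed on a set of measure at least $\varepsilon$ to acquire it. The measure is a distribution $\mathcal D$ on the domain. The tester may be given a description of $\mathcal D$, or only random samples from it. In the second case it spends two resources: *samples*, which carry information about $\mathcal D$, and *queries*, which carry information about $f$.

We consider monotonicity of functions $f:[n]^d\to\mathbb R$ under a product distribution $\mathcal D=\mathcal D_1\times\cdots\times\mathcal D_d$. Ailon and Chazelle [1] proved two theorems about this problem. If $\mathcal D$ is known and has Shannon entropy $H$, then $O(2^dH/\varepsilon)$ queries suffice in expectation. If $\mathcal D$ is unknown, then $O(2^dd\log n/\varepsilon)$ queries suffice. Chakrabarty, Dixit, Jha and Seshadhri [7] removed the factor $2^d$ from both bounds.

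Can the two theorems be merged? The idea behind the first is that low entropy makes the domain effectively small. We ask whether this helps a tester that does not know where the small domain lies.

Earlier lower bounds do not decide the question. Chakrabarty and Seshadhri [8] and Belovs [4] prove a bound of $\Omega(\varepsilon^{-1}\log(\varepsilon n^d))$ for the uniform distribution, whose entropy is $d\log n$. The lower bounds of [7] for stable product distributions apply to testers that know $\mathcal D$, so they cannot exceed $O(H/\varepsilon)$. The exponential lower bound of Halevy and Kushilevitz [13] uses non-product distributions. Our main result is the following. An *$(s,q)$-tester* uses at most $s$ samples and $q$ queries, and works for every product distribution of entropy at most $H$ (Definition 5).

**Theorem 1.** *Let $0<\varepsilon\le1/4$ and $1/\varepsilon\le s\le\min\{n^{1/8},2^{H/(8\varepsilon)}\}$. Every $(s,q)$-tester, even an adaptive one with two-sided error, has*
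$$q\ \ge\ \frac{\log n}{200\,\varepsilon}\,\min\Big\{d,\frac H{\log s}\Big\}.$$

For $s\ge400/\varepsilon$, this is optimal up to an absolute constant.

**Theorem 2.** *Let $0<\varepsilon<1$ and $s\ge400/\varepsilon$. There is a non-adaptive $(s,q)$-tester with one-sided error and*
$$q=O\Big(\frac1\varepsilon\min\Big\{d\log n,\ H\Big(1+\frac{\log n}{\log s}\Big)\Big\}\Big).$$

For example, fix $\varepsilon\le1/4$ and let $H=d=\lceil\log n\rceil$. A known distribution costs $O(\log n)$ queries. An unknown one costs $\Theta(\log^2n/\log\log n)$ samples and queries in total: take $s\approx\log^2n$ in Theorem 1 and $s\approx\log n$ in Theorem 2.

Theorem 1 also shows that little entropy is needed to reach the worst case. If $\varepsilon\le 1/4$ and $s=\lceil d\log n/\varepsilon\rceil\le n^{1/8}$, then entropy $2d\log s$ already forces a total cost of $\Omega(d\log n/\varepsilon)$. On the line, with $\varepsilon$ fixed, this entropy is $O(\log\log n)$.

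At its smallest sample size, Theorem 2 attains the $O(d\log n/\varepsilon)$ query bound of [7] with only $O(1/\varepsilon)$ samples, whatever the dimension. The usual reduction to lines spends a sample on each of $\Theta(d/\varepsilon)$ lines. The Boolean testers of [5,14], whose query bounds are independent of $n$, use $\mathrm{poly}(d/\varepsilon)$ samples. Our saving comes from a stronger form of dimension reduction (Lemma 7), in which all $d$ directions are tested on recombinations of the same two samples.

When $s$ is exponential in $H/\varepsilon$, the dependence on $n$ can be removed. We determine the exponent at which this happens.

**Theorem 3.** *Fix $\varepsilon,\eta\in(0,1)$. Let $H$ be sufficiently large in terms of $\varepsilon$ and $\eta$, and put $N=2^{H/\varepsilon}$. The following hold for all positive integers $d,s,q$.*

*(a) If $n\ge N^2$ and $s\cdot\min\{s,q\}\le N^{1-\eta}$, then every $(s,q)$-tester has $q\ge c\log n$, where $c=c(\varepsilon,\eta)>0$.*

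*(b) If $s\cdot\min\{s,q\}\ge N^{1+\eta}$ and $q\ge CH/(\eta\varepsilon)$, where $C$ is an absolute constant, then for every $n$ there is a non-adaptive $(s,q)$-tester with one-sided error.*

Thus, for fixed $\varepsilon$, the least value of $s+q$ that suffices for all $n$ is $2^{(1/2+o(1))H/\varepsilon}$. The quantity $H/\varepsilon$ bounds the cost when the distribution is known, and it becomes the exponent of the cost when the distribution is unknown.

Section 2 contains definitions and basic tools. Section 3 proves Theorem 3(a), which needs only one dimension, and Section 4 proves Theorem 1. Sections 5 and 6 give the testers of Theorems 2 and 3(b). Two lemmas are deferred to Sections 7 and 8, and Section 9 lists open problems.

## 2. Preliminaries

Throughout, $n\ge2$, $[n]=\{1,\dots,n\}$, and logarithms are to base 2. The set $[n]^d$ is ordered coordinatewise. An *$i$-line* is a set of $n$ points that agree outside coordinate $i$. A function is *$i$-monotone* if it is nondecreasing on every $i$-line. A pair $x\le y$ is *violating* if $f(x)>f(y)$. We write $H(\mathcal D)$ for entropy, so that $H(\mathcal D)=\sum_iH(\mathcal D_i)$.

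**Definition 4.** The distance $\delta(f)$ is the minimum of $\Pr_{\mathcal D}[f\ne g]$ over monotone $g$. The distance $\delta_i(f)$ is the same minimum over $i$-monotone $g$.

A monotone function on a subset of a finite poset extends to a monotone function on the whole poset. Hence $\delta(f)$ is the least mass of a set that meets every violating pair. The same holds for $\delta_i(f)$ and violating pairs on $i$-lines.

**Definition 5.** Fix $n,d,H,\varepsilon$. An *$(s,q)$-tester* is a randomized algorithm that draws at most $s$ independent points from $\mathcal D$ and evaluates $f$ at no more than $q$ points of its choice. For every product distribution with $H(\mathcal D)\le H$, it must accept each monotone $f$, and reject each $f$ with $\delta(f)\ge\varepsilon$, with probability at least $2/3$. It has *one-sided error* if it never rejects a monotone function. It is *non-adaptive* if its queries do not depend on values of $f$.

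A sample does not come with its $f$-value. Reading that value costs a query.

Our testers use the search tree test of [7,10]. Let $T$ be a binary search tree on a subset of $[n]$ that contains $z_i$. The root has depth 0.

**line-test** $(z,i,T)$

```
1  if z_i is the root of T then return
2  query f at z, and at every point obtained from z
       by replacing z_i with one of its ancestors in T
3  if one of these points forms a violating pair with z
       then output REJECT
```

The next lemma is standard; part (b) goes back to Mehlhorn [15].

**Lemma 6.** *(a) The test makes at most $2\,\mathrm{depth}(z_i)$ queries. If $z,z'$ is a violating pair on an $i$-line and $z_i,z_i'\in T$, then the test rejects at $z$ or at $z'$.*

*(b) Every distribution $\pi$ on $[n]$ has a search tree $T(\pi)$ on its support with $\mathrm{depth}(a)\le\log(1/\pi(a))$ for all $a$ in the support.*

**Proof.** (a) The count is immediate. The lowest common ancestor of $z_i$ and $z'_i$ lies weakly between them. If both tests pass, comparing through this ancestor shows that the pair is not violating.

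(b) Place a weighted median at the root and recurse on both sides. A subtree rooted at depth $k$ then has weight at most $2^{-k}$. □

A *random hybrid* of $x,y\in[n]^d$ is a point $z$ in which each $z_j$ is $x_j$ or $y_j$ according to an independent fair coin. If $x$ and $y$ are independent samples from $\mathcal D$, then $z$ has distribution $\mathcal D$. The following lemma is proved in Section 7.

**Lemma 7.** *For each $i$, let $B_i\subseteq[n]^d$ meet every violating pair that lies on an $i$-line. Put*
$$W(x,y)=\sum_{i=1}^d\Pr_z[z\in B_i],$$
*where $z$ is a random hybrid of $x$ and $y$. For independent $x,y\sim\mathcal D$,*
$$\delta(f)\le28\;\mathbf E\min\{W(x,y),1\}.$$

Since $\mathbf EW=\sum_i\mathcal D(B_i)$, the lemma implies
$$\delta(f)\le28\sum_i\delta_i(f).\tag{1}$$
Inequality (1) is known, with constant $2^{d+1}$ in [1] and constant 4 in [7]. The new feature of Lemma 7 is the truncation at 1. It excludes the possibility that only very rare pairs of samples lead to violations.

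## 3. A lower bound for $([n],\mathcal D)$

We first reduce testing to a guessing problem that involves samples alone. The reduction uses the random functions of Belovs [4], over a larger alphabet and with digits reduced modulo $M$. We state it in any dimension, for use in Section 4.

Fix $R\ge2$ and $m\le d$. Let $\Sigma=\{0,\dots,R-1\}$ and $\ell=\lfloor\log_Rn\rfloor$. Identify the first $R^\ell$ elements of $[n]$, in order, with the words of $\Sigma^\ell$. For $x\in[n]^d$, let $w(x)\in\Sigma^{m\ell}$ be the concatenation of the words of $\min\{x_i,R^\ell\}$ for $i=1,\dots,m$. If $x\le y$, then $w(x)\le w(y)$ lexicographically.

A *node* is a word of length less than $m\ell$. Two points *split* the node $v$ if $v$ is the longest common prefix of their words.

**Definition 8.** Let $\mathcal D$ be a product distribution with $H(\mathcal D)\le H$, and let $U$ be a set of nodes. The pair $(\mathcal D,U)$ is *hard* if every set that meets all pairs $x\le y$ splitting a node of $U$ has mass at least $\varepsilon$.

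**Lemma 9.** *Let $(\mathcal D,U)$ be a random hard pair. If an $(s,q)$-tester exists, then some randomized procedure, given only $s$ samples from $\mathcal D$, outputs a list of at most $q$ nodes that meets $U$ with probability at least $0.3$.*

**Proof.** For every node $v$, choose $a_v\in\{0,\dots,M-1\}$ uniformly and independently of everything else. Take $M$ so large that, with probability at least $0.99$, all $a_v$ are at most $M-R$. Call this event $\mathcal E$.

Write $w=w(x)$. Let $F_U(x)$ be the integer whose $j$th digit in base $M$, counted from the most significant, is
$$\begin{cases}(a_v+w_j)\bmod M&\text{if }v\notin U,\\ (a_v+R-1-w_j)\bmod M&\text{if }v\in U,\end{cases}\qquad\text{where } v=w_1\cdots w_{j-1}.$$
On $\mathcal E$ no digit wraps around. Then $F_\emptyset$ is monotone, while every pair $x\le y$ that splits a node of $U$ is violating for $F_U$, so $\delta(F_U)\ge\varepsilon$. Hence the tester accepts $F_\emptyset$ with probability at least $0.66$, and accepts $F_U$ with probability at most $0.35$.

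Fix $\mathcal D$, $U$, the samples and the tester's coins, and reveal each $a_v$ only when it is needed. The first query whose word passes through $v$, say with next symbol $c$, receives a fresh uniform digit under either function. A later query through $v$, with next symbol $c'$, receives that digit shifted modulo $M$. The shift is $c'-c$, except that under $F_U$ it is $c-c'$ when $v\in U$. The two runs can therefore be coupled to coincide until two queries split a node of $U$. It follows that the run on $F_\emptyset$ splits a node of $U$ with probability at least $0.3$.

The procedure generates $F_\emptyset$ itself, runs the tester on it, and lists the nodes split by pairs of queries. These are the branching nodes of a trie with at most $q$ leaves, so there are at most $q$ of them. □

Both of our constructions hide $U$ in the same way. Divide each word of $\Sigma^\ell$ into a *name* of $\kappa$ symbols followed by an *offset* of $L=\ell-\kappa$ symbols. A *block* consists of the values with a given name. To choose a *random cluster* in a block, pick a uniform offset $y$ and a uniform *position* $h\in[L]$. The cluster consists of the $R$ values of the block whose offsets agree with $y$ outside position $h$.

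A node *points to* $(i,b,h)$ if it consists of $i-1$ complete coordinates, the name of block $b$, and $h-1$ further symbols. A node points to at most one triple.

Clusters will be chosen independently of each other and of the block masses, and the mass of a block will be spread evenly over its cluster. One uniform element of a random cluster has a uniform offset, whatever $h$ is. Consequently:

$(*)$ *Conditioned on the samples, the position of a cluster that was hit at most once is uniform in $[L]$.*

**Proof of Theorem 3(a).** We take $m=1$ and make all other coordinates constant. Two samples from one cluster may reveal its position. To make this information useless, we add heavier decoy clusters that contain no violations. Heavy elements play a similar masking role in the lower bound for closeness testing [3].

Choose $R=R(\varepsilon,\eta)$ so that $\alpha=(R+1)/(R-1)$ satisfies $\alpha\varepsilon\le1$ and $\alpha(1-\eta/2)<1$. Let $K=\lceil N^{1-\eta/2}\rceil$. The hypothesis gives $s\le N^{1-\eta}$, so for large $H$ we have $2sR\le K$ and $K+2s+1\le N$. Take $\kappa=\lceil\log_RN\rceil$. Since $n\ge N^2$, for large $H$ we have $L\ge\frac14\log_Rn$.

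Place random clusters in $K+2s$ fixed blocks, and let $h_b$ be the position in block $b$. Choose a uniformly random set $Z$ of $2s$ of these blocks as *decoys*, and call the other $K$ blocks *real*. The real blocks share mass $\varepsilon R/(R-1)$ equally, and the decoys share mass $\varepsilon/(R-1)$ equally. The remaining mass $1-\alpha\varepsilon$ goes to one fixed value in another block. For large $H$,
$$H(\mathcal D)\le\log3+\alpha\varepsilon\log(KR)\le\alpha(1-\eta/2)H+\log(6R)\le H.$$

Let $U$ consist of the nodes that point to $(1,b,h_b)$ for some real $b$. Any two values in a real cluster split a node of $U$. A set meeting all such pairs contains at least $R-1$ values of every real cluster, so its mass is at least $\varepsilon$. Thus $(\mathcal D,U)$ is hard.

**Claim 10.** *Conditioned on the samples, a block that was hit at least twice is real with probability at most $4R^2s/K$.*

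To prove the claim, let $c_b$ be the number of samples in block $b$. A decoy is heavier than a real block by the factor $\beta=K/(2sR)\ge1$. Given the names of the samples, their offsets are independent of $Z$. The conditional probability of a set $Z$ is therefore proportional to $\prod_{b\in Z}\beta^{c_b}$.

Fix one of the $K+2s$ blocks $b$ with $c_b\ge2$. Any $Z$ that omits $b$ contains at least $s$ blocks that were not hit. Exchanging one of them for $b$ multiplies the weight of $Z$ by at least $\beta^2$. Each set containing $b$ arises from at most $K$ such exchanges. Hence
$$s\beta^2\Pr[b\notin Z\mid\text{samples}]\le K,$$
which is the claim.

Now consider the list of Lemma 9. By $(*)$, the probability that it contains a node of $U$ from a block hit at most once is at most $q/L$. By Claim 10, the probability that it contains a node of $U$ from a block hit at least twice is at most $4R^2sq/K$. The latter event also requires two samples in one real block, which has probability at most $s^2/K$. Therefore
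$$0.3\le\frac qL+\frac{4R^2\,s\min\{s,q\}}K\le\frac qL+4R^2N^{-\eta/2}.$$
For large $H$ this gives $q\ge L/4\ge\log n/(16\log R)$. □

## 4. A lower bound for $([n]^d,\mathcal D)$

We prove Theorem 1. Hiding a region of mass $2\varepsilon$ from $s$ samples costs only $O(\varepsilon\log s)$ bits of entropy. We build as many such regions as the entropy and the dimension allow, and place the violations in one of them.

Take $R=2$ and $K=s^2$. Put $J=H/(8\varepsilon\log s)$, which is at least 1 by hypothesis, and let
$$G=\min\{\lfloor1/(2\varepsilon)\rfloor,\lfloor J\rfloor\},\qquad m=\min\{d,\lfloor J/G\rfloor\}.$$
Then $mG\le J$. If $G=\lfloor J\rfloor$ or $m=\lfloor J/G\rfloor$, then $mG\ge J/2$. Otherwise $mG=d\lfloor1/(2\varepsilon)\rfloor\ge d/(4\varepsilon)$. In both cases,
$$mG\ge\frac1{16\varepsilon}\min\Big\{d,\frac H{\log s}\Big\}.\tag2$$

Since $s\ge1/\varepsilon\ge4$, we have $GK+1\le s^3$. So $\kappa=\lceil3\log s\rceil$ provides at least $GK+1$ blocks, and
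$$L\ge\log n-3\log s-2\ge\log n-4\log s\ge\tfrac12\log n.\tag3$$

In each coordinate $i\le m$, fix $G$ disjoint *groups* of $K$ blocks. Place a random cluster in each of these blocks $b$, with position $h_{i,b}$, and give both of its values mass $\varepsilon/K$. The groups have total mass $\lambda=2\varepsilon G\le1$. Put the remaining mass on one fixed value in another block. Coordinates $i>m$ are constant. For $i\le m$,
$$H(\mathcal D_i)=\lambda\log\frac K\varepsilon+(1-\lambda)\log\frac1{1-\lambda}\le\lambda(3\log s+\log e)\le4\lambda\log s.$$
Thus $H(\mathcal D)\le8\varepsilon mG\log s\le H$.

Independently of $\mathcal D$, choose one of the $mG$ groups uniformly and call it *special*. Let $i^*$ be its coordinate. Let $U$ consist of the nodes that point to $(i^*,b,h_{i^*,b})$ for some block $b$ of the special group.

The points of the support whose $i^*$th coordinate lies in the special group have total mass $2\varepsilon$. Exchanging the two values of each cluster in that coordinate partitions them into comparable pairs. The two points of a pair have equal mass and split a node of $U$. Hence $(\mathcal D,U)$ is hard.

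The probability that some block of the special group is hit twice is at most
$$\binom s2K\Big(\frac{2\varepsilon}K\Big)^2\le2\varepsilon^2\le\frac18.$$
Now condition on the samples, and consider a node that points into a block hit at most once. By $(*)$ and the independence of the special group, this node lies in $U$ with probability at most $1/(mGL)$. Lemma 9 gives
$$0.3\le\frac18+\frac q{mGL},$$
so $q\ge mGL/6$. Together with (2) and (3), this proves Theorem 1. □

The list of probabilities in this construction is fixed, and only their locations are random. The bound therefore holds even for a tester that is told this list.

We also note that $\Omega(1/\varepsilon)$ samples are needed by any tester with $o(n)$ queries, provided that $\varepsilon\le1/4$ and $H\ge2\varepsilon\log(e/\varepsilon)$. Take $R=2$, $m=1$ and $n\ge4$. Let $U$ consist of one random nonzero node of length $\ell-1$. Give mass $\varepsilon$ to each of its two extensions, and the rest to the all-zero word. Lemma 9 gives $0.3\le2\varepsilon s+q/(2^{\ell-1}-1)$. So $s\le1/(10\varepsilon)$ forces $q=\Omega(n)$.

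## 5. A matching tester for $([n]^d,\mathcal D)$

We prove Theorem 2. The tester first learns a search tree for each coordinate, as self-improving sorters do [2]. It then uses two samples per round to test all directions.

**two-sample-test** $(f,\varepsilon,s)$

```
1  draw t = floor(s/2) samples
2  for each i, let p_i be the empirical distribution of coordinate i,
       and let T_i = T(π_i), where π_i(a) = (2/3) p_i(a) + 1/(3n)
3  repeat ceil(90/ε) times
4      draw two fresh samples x, y
5      for i = 1, ..., d
6          choose a new random hybrid z of x and y
7          run line-test(z, i, T_i)
8  output ACCEPT
```

The number of samples is at most $s/2+182/\varepsilon\le s$. We bound the number of queries first. The next lemma must have no additive term, since such a term would be paid in each of the $d$ coordinates.

**Lemma 11.** *The tree $T_i$ has depth at most $\log(3n)$. If $a\sim\mathcal D_i$ is independent of the training samples, then, averaging over both,*
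$$\mathbf E\,\mathrm{depth}(a)\le H(\mathcal D_i)\cdot\max\Big\{6,\frac{\log(3n)}{\log(t+1)}\Big\}.$$

**Proof.** The first statement follows from Lemma 6(b). For the second, append $a$ to the $t$ training values, and let $k$ be the multiplicity of $a$ in the resulting list. Put $I=\log((t+1)/k)$. By symmetry, $\mathbf EI$ is the expected entropy of the empirical distribution of the list. By concavity of entropy, $\mathbf EI\le H(\mathcal D_i)$.

If $k=1$, the depth of $a$ is at most $\log(3n)=I\log(3n)/\log(t+1)$.

Suppose $k\ge2$, and let $p=p_i(a)=(k-1)/t$. If $p>3/4$, then $\pi_i(a)>1/2$ and $a$ is the root. Otherwise
$$\mathrm{depth}(a)\le\log(3/2)+\log(1/p)\le3\log(1/p).$$
The function $(u-1)/u^2$ is nonincreasing for $u\ge2$, so $p\ge(k/(t+1))^2$. Hence the depth is at most $6I$. □

Each hybrid has distribution $\mathcal D$ and is independent of the trees. By Lemmas 6 and 11, the expected number of queries is at most some
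$$q_0=O\Big(\frac H\varepsilon\Big(1+\frac{\log n}{\log s}\Big)\Big),$$
and the number is always $O(d\log n/\varepsilon)$. All queries can be chosen before any is made. If there are more than $10q_0$ of them, the tester accepts without querying. This happens with probability at most $0.1$.

We turn to correctness. A monotone function is never rejected. Suppose $\delta(f)\ge\varepsilon$, fix the trees, and let $B_i$ be the set of points at which **line-test** rejects in direction $i$. By Lemma 6(a), these sets satisfy the hypothesis of Lemma 7.

Given $x$ and $y$, the $d$ tests of a round are independent. So the round rejects with probability at least
$$1-e^{-W(x,y)}\ge(1-1/e)\min\{W(x,y),1\}.$$
By Lemma 7, the average of this quantity is at least $\varepsilon/45$. The total probability of accepting is at most $e^{-2}+0.1<1/3$. This proves Theorem 2. □

## 6. A tester whose cost does not depend on $n$

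We prove Theorem 3(b). Since $s\ge N^{1/2}$ and $H$ is large, replacing $q$ by $\min\{s,q\}$ preserves the hypotheses. So assume $q\le s$, and set
$$\tau=N^{-1-\eta/2},\qquad t=\min\{\lfloor s/2\rfloor,\lfloor1/\tau\rfloor\},\qquad r=\lfloor q/(20H)\rfloor.$$

**empirical-test** $(f,t,r)$

```
1  draw t samples; let p_i be the empirical distribution of coordinate i
2  repeat r times
3      for i = 1, ..., d
4          choose a according to p_i
5          if a is not the root of T(p_i)
6              draw a fresh sample z and replace z_i with a
7              run line-test(z, i, T(p_i))
8  output ACCEPT
```

By Lemma 6 and concavity, the expected number of queries is at most $2r\sum_i\mathbf EH(p_i)\le2rH\le q/10$. The choices in line 4 determine this number, counted with repetitions. We make those choices first, and accept at once if the number exceeds $q$. This has probability at most $0.1$. Each fresh sample is followed by at least two queries, so at most $t+q/2\le s$ samples are used.

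A monotone function is never rejected, so suppose $\delta(f)\ge\varepsilon$. Call a value $a$ of coordinate $i$ *heavy* if $\mathcal D_i(a)\ge\tau$. Let $P$ be the probability that all coordinates of a sample are heavy. By Markov's inequality,
$$1-P\le\sum_i\frac{H(\mathcal D_i)}{\log(1/\tau)}\le\frac\varepsilon{1+\eta/2}.$$
Conditioning on all coordinates being heavy gives a product distribution. Denote its distances by $\delta'$ and $\delta'_i$. Since $\varepsilon\le(1-P)+P\delta'(f)$, we have $P\delta'(f)\ge\eta\varepsilon/3$.

Let $\gamma_i(z)$ be the least $\mathcal D_i$-mass of a set of values that meets every violating pair of heavy values on the $i$-line through $z$. Then $\mathbf E_{z\sim\mathcal D}\,\gamma_i(z)\ge P\delta_i'(f)$. Applying (1) to the conditioned distribution gives
$$\sum_i\mathbf E_z\gamma_i(z)\ge\gamma,\qquad\text{where }\gamma=\eta\varepsilon/84.\tag4$$

We next show that the training samples contain many violating pairs. For the analysis, cut each heavy value $a$ into $\lfloor\mathcal D_i(a)/\tau\rfloor$ *pieces* of mass $\tau$ and a remainder. The pieces carry at least half the mass of $a$. Regard each sampled coordinate as falling into one of these parts, independently and in proportion to mass.

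For each $i$ and $z$, fix a maximal matching of pieces whose values form violating pairs on the $i$-line through $z$. By maximality, the heavy values all of whose pieces are matched meet every violating pair of heavy values. Their mass is at most $4\tau$ times the number of matched pairs. So there are at least $\gamma_i(z)/(4\tau)$ matched pairs.

Let $X_i(z)$ count the matched pairs in which both pieces are hit by training samples. For large $H$ we have $t\ge2$ and $\tau\le1/4$, and always $t\tau\le1$. So a given pair is counted with probability at least
$$t(t-1)\tau^2(1-2\tau)^{t-2}\ge t^2\tau^2/32.$$

When balls are thrown independently into bins, increasing functions of the loads of disjoint sets of bins have nonpositive covariance [9]. Hence $\mathrm{Var}\,X_i(z)\le\mathbf EX_i(z)$. By Jensen's inequality, the average $\mathbf E_zX_i(z)$ also has variance at most its mean. These averages are independent for different $i$. Thus $X=\sum_i\mathbf E_zX_i(z)$ satisfies
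$$\mathrm{Var}\,X\le\mathbf EX,\qquad\mathbf EX\ge\gamma t^2\tau/128,$$
where the second bound uses (4). Since $t\ge N^{(1+\eta)/2}/4$, we have $t^2\tau\ge N^{\eta/2}/16$, so $\mathbf EX\ge40$ for large $H$. By Chebyshev's inequality, $X\ge\gamma t^2\tau/256$ with probability at least $0.9$.

Fix training samples for which this holds. By Lemma 6(a), each pair counted by $X_i(z)$ contains a training sample at whose value the test on that line rejects. Different pairs give different samples. So direction $i$ rejects with probability at least $\mathbf E_zX_i(z)/t$ in each round. All tests pass with probability at most
$$\exp(-rX/t)\le\exp(-r\gamma t\tau/256).$$

It remains to check that $r\gamma t\tau\ge768$. For $C\ge20$ we have $r\ge q/(40H)$.

- If $t=\lfloor1/\tau\rfloor$, then $t\tau\ge1/2$ and $r\gamma\ge C/3360$. A large absolute constant $C$ suffices.
- Otherwise $t\ge s/4$, and $rt\tau\ge sq\tau/(160H)\ge N^{\eta/2}/(160H)$. Large $H$ suffices.

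The probability of accepting is therefore at most $0.1+0.1+e^{-3}<1/3$. This completes the proof of Theorem 3. □

## 7. Proof of Lemma 7

For fixed $f$ and $B_1,\dots,B_d$, both sides of the inequality are continuous in the marginals. We may therefore assume that $\mathcal D$ has full support.

Norms, inner products and $\mathrm{dist}$ now refer to $L^2(\mathcal D)$. Let $\mathcal M$ and $\mathcal M_i$ be the closed convex cones of monotone and $i$-monotone functions, so that $\mathcal M=\bigcap_i\mathcal M_i$. Let $\mathbf E_i$ denote averaging over coordinate $i$. We need two auxiliary facts. The first is proved in Section 8.

**Lemma 12.** *Every $F:[n]^d\to\mathbb R$ satisfies $\mathrm{dist}(F,\mathcal M)^2\le\sum_i\mathrm{dist}(F,\mathcal M_i)^2$.*

The second replaces $f$ by a bounded function. It plays the role of the Boolean decomposition of Black, Kalemaj and Raskhodnikova [6].

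**Lemma 13.** *Let $g$ minimize $\mathbf E|f-g|$ over $\mathcal M$, and let $\chi=\mathrm{sign}(f-g)\in\{-1,0,1\}$. If $h$ is monotone on each level set of $g$, then $\|\chi-h\|^2\ge\delta(f)/4$.*

**Proof.** For small $\theta>0$, the function $g+\theta h$ is monotone. Differentiating $\mathbf E|f-g-\theta h|$ at $\theta=0^+$ and using the minimality of $g$ gives
$$\mathbf E\big[\,|h|\mathbf 1_{\chi=0}-\chi h\,\big]\ge0.$$
Where $\chi\neq0$, we have $|\chi-h|\ge1-\chi h$. Hence $\mathbf E|\chi-h|\ge\Pr[\chi\ne0]\ge\delta(f)$.

Let $\bar h$ be $h$ rounded to the nearest element of $\{-1,0,1\}$, with ties broken upward. It is also monotone on each level set of $g$, so $\mathbf E|\chi-\bar h|\ge\delta(f)$. Finally, $|\chi-\bar h|\le|\chi-\bar h|^2\le4|\chi-h|^2$ pointwise. □

These facts give a form of dimension reduction in which the sets $B_i$ may be discounted by a weight $u$. The price is the size and variation of $1-u$.

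**Lemma 14.** *For every $u:[n]^d\to[0,1]$,*
$$\tfrac12\sqrt{\delta(f)}\le\|1-u\|+\Big(\sum_i\|u-\mathbf E_iu\|^2\Big)^{1/2}+2\Big(\sum_i\mathbf E[u\mathbf 1_{B_i}]\Big)^{1/2}.$$

**Proof.** Take $g$ and $\chi$ from Lemma 13. Choose $\Gamma>0$ so that distinct values of $\Gamma g$ differ by at least 2, and put $F=\Gamma g+u\chi$. If $F'\in\mathcal M$, then $F'-\Gamma g$ is monotone on each level set of $g$. Lemma 13 and the triangle inequality give
$$\mathrm{dist}(F,\mathcal M)\ge\tfrac12\sqrt{\delta(f)}-\|1-u\|.\tag5$$

Let $f_i\in\mathcal M_i$ agree with $f$ outside $B_i$. Define
$$\chi_i=\mathrm{sign}(f_i-g),\qquad F_i=\Gamma g+(\mathbf E_iu)\chi_i.$$
We claim that $F_i\in\mathcal M_i$. Take $z\le z'$ on an $i$-line. If $g(z)<g(z')$, the first term increases by at least 2, while the second stays in $[-1,1]$. If $g(z)=g(z')$, then $\chi_i(z)\le\chi_i(z')$, and $\mathbf E_iu$ is a nonnegative constant on the line. This proves the claim.

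Since $\chi_i=\chi$ outside $B_i$,
$$|F-F_i|=|u(\chi-\chi_i)+(u-\mathbf E_iu)\chi_i|\le2u\mathbf 1_{B_i}+|u-\mathbf E_iu|.$$
By Lemma 12, $\mathrm{dist}(F,\mathcal M)\le(\sum_i\|F-F_i\|^2)^{1/2}$. The result follows from (5), Minkowski's inequality and $u^2\le u$. □

We now choose the weight. Let $\phi(x,y)$ be the indicator of $W(x,y)\le1$, and put
$$u(x)=\mathbf E_y\,\phi(x,y),\qquad A=\Pr[W>1],\qquad A'=\mathbf E[\phi W].$$
Then $A+A'=\mathbf E\min\{W,1\}$. For any $S\subseteq[d]$, exchanging $x_j$ with $y_j$ for all $j\in S$ preserves the law of $(x,y)$. It also preserves $W$, and hence $\phi$. We bound the three terms of Lemma 14.

For the first term, $\|1-u\|^2\le\mathbf E(1-u)=A$.

For the third term, a uniformly random exchange turns $x$ into a random hybrid. Therefore
$$\sum_i\mathbf E[u\mathbf 1_{B_i}]=\mathbf E\Big[\phi(x,y)\sum_i\mathbf 1_{B_i}(x)\Big]=\mathbf E[\phi W]=A'.$$

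For the second term, use the orthogonal (Efron–Stein) decomposition of $\phi$ in its $2d$ independent variables [16, Section 8.3]. Write $\phi=\sum_{S,T\subseteq[d]}\phi_{S,T}$, where $\phi_{S,T}$ depends only on $x_S$ and $y_T$ and has mean zero in each of these variables. Then $u=\sum_S\phi_{S,\emptyset}$, and
$$\sum_i\|u-\mathbf E_iu\|^2=\sum_S|S|\,\|\phi_{S,\emptyset}\|^2.$$
The decomposition is unique, so the exchange symmetry gives $\|\phi_{S\setminus T,T}\|=\|\phi_{S,\emptyset}\|$ for every $T\subseteq S$. The index pairs $(S\setminus T,T)$ are all distinct. Hence
$$\sum_{S\ne\emptyset}2^{|S|}\|\phi_{S,\emptyset}\|^2\le\mathrm{Var}\,\phi\le A.$$
As $|S|\le2^{|S|-1}$, we obtain $\sum_i\|u-\mathbf E_iu\|^2\le A/2$.

Lemma 14 and the Cauchy–Schwarz inequality now give
$$\tfrac12\sqrt{\delta(f)}\le(1+2^{-1/2})\sqrt A+2\sqrt{A'}\le\sqrt{7(A+A')}.$$
Squaring proves Lemma 7. □

## 8. Proof of Lemma 12

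For the uniform distribution on $\{0,1\}^d$, this is the directed $L^2$ Poincaré inequality of Fei and Ferreira Pinto [11]. We adapt the gradient flow method of [11,12] to arbitrary product distributions.

Let $P_i$ be the nearest-point projection onto $\mathcal M_i$. It is 1-Lipschitz. Because $\mathcal D$ is a product, $P_i$ acts on every $i$-line by the same map $P$, the projection onto nondecreasing functions in $L^2(\mathcal D_i)$.

The map $P$ preserves pointwise order. To see this, let $\varphi\le\psi$ and put $w=\max\{P\varphi-P\psi,0\}$. The functions $P\varphi-w$ and $P\psi+w$ are the minimum and maximum of two nondecreasing functions, so they are nondecreasing. The optimality conditions for the two projections give
$$\langle\varphi-P\varphi,-w\rangle\le0,\qquad\langle\psi-P\psi,w\rangle\le0.$$
Adding them yields $\|w\|^2\le\langle\varphi-\psi,w\rangle\le0$, so $w=0$.

Apply this to two $i$-lines that differ only in coordinate $j$. It follows that $P_i$ maps $\mathcal M_j$ into itself. Thus, for every function $G$,
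$$\mathrm{dist}(P_iG,\mathcal M_j)\le\|P_iG-P_iP_jG\|\le\mathrm{dist}(G,\mathcal M_j).\tag6$$

The function $e_j(G)=\frac12\mathrm{dist}(G,\mathcal M_j)^2$ is convex and has the Lipschitz gradient $\rho_j=G-P_jG$. Since $P_iG=G-\rho_i$, convexity and (6) give
$$\langle\rho_i,\rho_j\rangle\ge e_j(G)-e_j(P_iG)\ge0.$$
Put $\rho=\sum_i\rho_i$ and $\sigma=(\sum_i\|\rho_i\|^2)^{1/2}$. Then $\|\rho\|\ge\sigma$, and $\rho$ is the gradient of $\sigma^2/2$.

Let $G(\theta)$ solve $G'=-\rho(G)$ with $G(0)=F$. The solution exists for all $\theta\ge0$ because $\rho$ is Lipschitz. If $\sigma$ reaches 0, the solution stays constant from then on. While $\sigma>0$,
$$\sigma'=-\|\rho\|^2/\sigma\le-\|\rho\|\le-\sigma.$$
So $\sigma$ tends to 0, and the length $\int\|\rho\|\,d\theta$ of the trajectory is at most $\sigma(F)$. The trajectory therefore converges to a point of $\bigcap_i\mathcal M_i=\mathcal M$ within distance $\sigma(F)$ of $F$. □

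## 9. Future work

(1) *The transition.* The tight bound of Theorems 1 and 2 stops at $s=2^{H/(8\varepsilon)}$, and Theorem 3 determines only the exponent at which the dependence on $n$ ends. What is the query complexity, up to a constant factor, in between?

(2) *Small ranges.* The functions in Lemma 9 have a very large range. How large must the range be for Theorem 1 to hold?

(3) *Individual distributions.* Our lower bounds concern the worst distribution of a given entropy. Suppose the tester is told the probabilities of each marginal but not their locations. Which function of these probabilities governs the trade-off?

(4) *Other properties.* The dimension reduction of [7] covers all bounded derivative properties, including the Lipschitz property. Does Lemma 7 extend to them?
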